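# Bandits with Switching Costs and Identical Projects: EXPTIME-Completeness and a Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

Abstract— **Le Ny and Feron proved that the discounted multi-armed bandit problem with switching costs is NP-hard. We determine its exact complexity when all projects are copies of one fixed finite irreducible Markov chain with rational data, while the cost matrix, the initial states and the discount factor form the input. The problem is in P if the reward is constant, PSPACE-complete if the reward is nonconstant but determined by the cyclic class of the state, and EXPTIME-complete for every other chain. In particular, no polynomial-time algorithm finds an optimal action, even if each project is a fair coin that is tossed again at every visit. This conclusion needs no complexity assumption. For every aperiodic irreducible chain with nonconstant reward, approximating the value to inverse-polynomial accuracy remains PSPACE-hard when the costs and the effective horizon are polynomially bounded. The costs in our reductions satisfy the triangle inequality. They are asymmetric and include a cost for staying in place, as the model allows.**

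## I. Introduction

In the multi-armed bandit (MAB) problem, a server works at each period on one of $N$ Markovian projects. The chosen project pays a reward and changes state, while the others stay frozen. Gittins and Jones [2] showed that the expected discounted reward is maximized by an index rule, which can be computed one project at a time.

The situation changes when moving between projects has a cost. For this model, the MAB with switching costs (MABSC), Le Ny and Feron [1, Theorem 1] proved NP-hardness by a reduction from the Hamilton circuit problem. They pointed out that their reduction accounts only for the routing aspect of the model, and leaves the difficulty of the full scheduling problem unexplained.

Other work on switching costs mostly concerns policies. Banks and Sundaram [3] showed that index rules are not optimal in general, Asawa and Teneketzis [4] partially characterized optimal policies, and [5] extended the linear programming relaxation of [1] to several servers. For metric costs, [6] and [7] give approximation algorithms under budget and target-reaching criteria, and [6] notes that its budgeted problems are Max-SNP hard. Stronger lower bounds are known for richer models. Papadimitriou and Tsitsiklis [8] proved that restless bandits are PSPACE-hard and that the control of queueing networks is EXPTIME-complete. For the discounted MABSC, we know of no published hardness result for a class above NP.

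In this paper we show that the MABSC is EXPTIME-complete, and that the projects need not be designed for this purpose. We fix an *arbitrary* irreducible chain, place a copy of it at every site, and classify the resulting problem, with general costs and with the discount factor in the input. The problem is EXPTIME-complete as soon as the reward is not a function of the cyclic class.

Section II formulates the problem and states the results. Section III introduces an auxiliary control problem on words, and proves it hard using the interactive proofs of [9] and [10]. Section IV shows how the route of the server can store a word and simulate this control problem. Section V completes the proofs.

## II. The MABSC with Identical Projects

### A. Formulation

A *project* is a triple $\mathcal M=(S,P,r)$, where $S$ is a finite set, $P$ is a rational stochastic matrix on $S$, and $r:S\to\mathbb Q$. An instance of MABSC($\mathcal M$) consists of the following data, with all numbers rational and written in binary:

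- $N$ sites, each carrying an independent copy of $\mathcal M$ in a given initial state;
- the initial site of the server, and a cost matrix $(c_{sa})$;
- a discount factor $\alpha\in(0,1)$ and a threshold $L$.

At each period $t=0,1,\dots$, the server observes all states and moves from its site $s$ to a site $a$, possibly $a=s$. It earns $\alpha^t(r(x_a)-c_{sa})$, and the state $x_a$ makes one transition according to $P$. No other state changes. The question is whether the optimal expected total reward $J^*$ is at least $L$. This is the recognition problem of [1], restricted to copies of $\mathcal M$.

If $P$ is irreducible with period $d$, we write $S_0,\dots,S_{d-1}$ for its cyclic classes, indexed modulo $d$ so that transitions lead from $S_c$ to $S_{c+1}$.

### B. Complexity of the Problem

**Theorem 1:** Fix an irreducible project $\mathcal M$.

1. If $r$ is constant, then MABSC($\mathcal M$) is in P.
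2. If $r$ is constant on each cyclic class but not on $S$, then MABSC($\mathcal M$) is PSPACE-complete.
3. Otherwise, MABSC($\mathcal M$) is EXPTIME-complete, and no polynomial-time algorithm computes an optimal first move on all instances.

Case 3 contains every aperiodic irreducible project with nonconstant reward. The simplest is the *fair coin*, with $S=\{0,1\}$, $r(x)=x$, and all transition probabilities equal to $1/2$.

The reductions for Theorem 1 use discount factors exponentially close to 1. The next result concerns polynomial effective horizons.

**Theorem 2:** Fix an irreducible aperiodic project with nonconstant reward, and consider the instances in which $1/(1-\alpha)$ and all costs lie in $[0,N]$. Computing $J^*$ within additive error $1/N$ is PSPACE-hard, and can be done in polynomial space.

In both theorems, the hard instances can be chosen with all costs in an interval $[c,2c]$, $c>0$. The triangle inequality then holds.

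## III. A Control Problem on Words

### A. Word Systems

A *word system* has $n\ge2$ positions arranged in a cycle, an alphabet $\Gamma_j$ for each position, and a compatibility relation between $\Gamma_j$ and $\Gamma_{j+1}$ for each $j$ modulo $n$. A word $\sigma=(\sigma_1,\dots,\sigma_n)$ is *valid* if all $n$ consecutive pairs are compatible. Let $\mathcal N_i(\sigma)$ be the set of valid words that agree with $\sigma$ outside position $i$, including $\sigma$ itself. Passing to such a word is a *move at $i$*. These are cyclic versions of the $H$-words of Wrochna [11].

A *bonus* is a function $f(\sigma)=\sum_j f_j(\sigma_j)$, with rational $f_j\ge0$ and $\sum_j\max f_j\le1$. For $K>0$, define $V$ on the valid words by

$$V(\sigma)=f(\sigma)+K\sum_{i=1}^n\Big(\max_{\mathcal N_i(\sigma)}V-V(\sigma)\Big).\tag{1}$$

This is the Bellman equation of a controller who earns at rate $f$, discounts at rate 1, and is offered a move at each position at Poisson rate $K$.

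Equation (1) says that $V$ is a fixed point of the monotone contraction
$$V\mapsto \frac{f+K\sum_i\max_{\mathcal N_i}V}{1+nK}.$$
Hence $V$ exists, is unique, and takes values in $[0,1]$. We also obtain a *comparison principle*. On a set of valid words closed under moves, a function satisfying (1) with $\ge$ is an upper bound on $V$, and a function satisfying it with $\le$ is a lower bound.

**Proposition 1:** Let $\mathcal L\in$ EXPTIME. From an input $w$ one can compute in polynomial time a word system, a valid word $\sigma^0$ and an integer $K_0\ge n^2$ with the following property. Given any rational $K\ge K_0$, one can compute in polynomial time a bonus $f$ and a rational $v^*$ such that

$$V(\sigma^0)\ge v^*+\frac1{36K}\ \text{ if }w\in\mathcal L,\qquad V(\sigma^0)\le v^*-\frac1{36K}\ \text{ if }w\notin\mathcal L.$$

If $\mathcal L\in$ PSPACE, then $K_0$ can be taken polynomial in $|w|$.

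The rest of this section proves the proposition. There are two obstacles: every move can be undone, and the controller can refuse any move. We use a counter to make undoing and waiting costly, and we obtain random bits from a race between two positions.

### B. A Verifier on a Ring

A *verifier* is a Turing machine that may receive, at each step, one bit from a prover who has seen the whole past, followed by one fair random bit. It retains these bits only if it stores them. It *recognizes* $\mathcal L$ if its maximal acceptance probability is at least $2/3$ on $\mathcal L$ and at most $1/3$ outside $\mathcal L$. We use two results on these public-coin proof systems.

- Every language in P has a verifier running in logarithmic space and polynomial time (Goldwasser, Kalai and Rothblum [9]). Pad the input to exponential length and keep the position of the input head in binary. It follows that every language in EXPTIME has a verifier running in polynomial space and time $2^{\mathrm{poly}(|w|)}$.
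- Every language in PSPACE has a verifier running in polynomial time (Shamir [10]).

Fix a one-tape verifier for $\mathcal L$ whose first step ignores the received bits. Choose $\ell\ge1$ and $n\ge\max(\ell,4)$, polynomial in $|w|$, so that it uses at most $n-2$ tape squares and halts within $2^\ell$ steps. In the PSPACE case we take $\ell=O(\log|w|)$.

We run the verifier on a ring of $n$ cells, each holding a symbol from a set $Y$ of polynomial size. The cells are updated in the order $1,\dots,n,1,\dots$ by rules
$$y_j\leftarrow\delta_j(y_{j-1},y_j,b).$$
The bit $b$ is random for $j=2$ and is chosen by the prover otherwise. Only $\delta_1$ and $\delta_2$ depend on it.

One sweep simulates one step, as follows. Cells $3,\dots,n$ hold the tape. A message copied from cell to cell carries the control state, the head position, the two received bits, and a mark saying whether the step has been executed. Cell 1 clears the mark, cells 1 and 2 insert the bits, and the cell under the head executes the step and sets the mark. A halted verifier idles. On meaningless messages these rules are defined arbitrarily.

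Each symbol also contains a counter bit $u_j$ and a carry bit $v_j$. With primes denoting new values, the rules are

$$u_1'+2v_1'=u_1+1,\qquad u_j'+2v_j'=u_j+v_{j-1}\ \ (2\le j\le\ell),\qquad v_j'=v_{j-1}\ \ (j>\ell).$$

We leave $\delta_1$ undefined when $v_n=1$. All other updates are defined.

A *configuration* $C=(y_1,\dots,y_n;j)$ records the symbols and the cell $j$ updated last. Its *time* is

$$t(C)=j+n\Big(\sum_{i\le\ell}u_i2^{i-1}+v_j2^{\min(j,\ell)}\Big).$$

The bracket grows by one when cell 1 is updated and is otherwise unchanged. Thus every update increases the time by exactly one, even from a configuration that the verifier never reaches. Put $T=n(2^\ell+1)$. Among configurations with $t\le T$, those with $t=T$ are exactly those with $j=n$ and $v_n=1$.

Define $A(C)\in[0,1]$ by backward induction. At time $T$, it indicates whether the control state in $y_n$ is accepting. At earlier times, it is the average over the two successors if cell 2 is next, and their maximum otherwise. The initial configuration has $j=n$ and all counter and carry bits zero. It has time $n$, and its value $A_0$ is the maximal acceptance probability.

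### C. Encoding the Ring by Words

A letter at position $j$ records the latest update of cell $j$. It is a tuple $(\chi_j,a_j,y_j,b_j)\in\mathbb Z_3\times Y^2\times\{0,1\}$ for which the *output* $o_j=\delta_j(a_j,y_j,b_j)$ is defined. Position 2 also has *pending* letters, with $b_2=*$ and no output. Letters at positions 1 and 3 carry an additional flag $g_1,g_3\in\{0,1\}$.

The colors $\chi_j$ are time stamps modulo 3, a device from asynchronous cellular automata [12]. Working modulo 3, let $e_j=\chi_j-\chi_{j+1}$ for $j<n$, and $e_n=\chi_n-\chi_1+1$. Compatibility at $(j,j+1)$ requires one of the following:

- $e_j=0$, the letter at $j$ is not pending, and $a_{j+1}=o_j$;
- $e_j=1$ and $a_{j+1}=y_j$. In this case we say that there is a *wall* at $j$.

Two pairs have further requirements:

| Pair | If $e_j=0$ | If $e_j=1$ |
|---|---|---|
| $(1,2)$ | $b_2\in\{*,g_1\}$ | $g_1=0$ |
| $(2,3)$ | $g_3=0$ | $b_2\in\{*,1-g_3\}$ |

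A move at $i$ preserves $e_{i-1}+e_i$ modulo 3. Since this sum lies in $\{0,1,2\}$, moves preserve the number of walls.

Consider a valid word $\sigma$ with a single wall, at $j$. Let $C_0,C_1$ be the successors, for $b=0,1$, of the configuration

$$(o_1,\dots,o_{j-1},y_j,o_{j+1},\dots,o_n;\ j-1),\tag{2}$$

and let $t(\sigma)$ be their common time. If no letter is pending, the outputs of $\sigma$ form $C_{b_j}$. When $j=2$ we distinguish three *stages*:

- stage 0: the letter at 2 is pending and $g_1=g_3$;
- stage 1: it is pending and $g_1\ne g_3$;
- stage 2: it is not pending, so that $b_2=g_1\ne g_3$.

The *rank* of $\sigma$ is its time, refined by its stage when $j=2$. Ranks are ordered lexicographically. The following list describes all moves.

*1) Moves that keep the wall in place.* Each output $o_i$ with $i\ne j$ is pinned by $a_{i+1}$, and $y_j$ is pinned by $a_{j+1}$. So $C_0$ and $C_1$ do not change. If $j=2$, flipping either flag exchanges stages 0 and 1, and changing $b_2$ exchanges stages 1 and 2. The flags are pinned at stage 2, and $b_2$ is pinned at stage 0.

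*2) Moves at $j$ that take the wall to $j-1$.* The new output at $j$ must equal $a_{j+1}$, which is the old $y_j$. The new word therefore represents (2), and the time decreases.

*3) Moves at $j+1$ that take the wall to $j+1$.* These exist exactly when no letter is pending and the next update of $C_{b_j}$ is defined. The new letter must record this update, with flag 0 if it has a flag. If $j+1\neq2$, both values of its bit are allowed. If $j+1=2$, both flags are 0, so the table forces $b_2=*$ and the new word is at stage 0.

It follows that the set $\Omega$ of valid words with one wall and $t\le T$ is closed under moves. Let $\sigma^0\in\Omega$ record the first sweep, with all colors, bits $b_j$ and flags zero. Its wall is at $n$ and its time is $2n$.

### D. The Value of the Initial Word

*Proof of Proposition 1:* Set $K_0=9\cdot4^\ell(n+2)^2$, and for $K\ge K_0$ let $\varepsilon=1/(1+2K)$. Take $f_j=0$ for $j<n$. Let $f_n=0$ if the carry of $o_n$ is 0. Otherwise let $f_n=1$ if $o_n$ is accepting, and $f_n=1-\varepsilon$ if it is not.

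No letter at position 1 has a symbol $a_1$ with carry 1. A carry in $o_n$ therefore forces the wall to be at $n$. Hence, on $\Omega$, the bonus vanishes before time $T$.

Define $A^-\le A^+$ on $\Omega$ as follows:

- if the wall is at $j\neq2$, then $A^-=A(C_{b_j})$ and $A^+=\max_bA(C_b)$;
- at stage 0, both equal $(A(C_0)+A(C_1))/2$;
- at stages 1 and 2, both equal $A(C_{g_1})$.

Let $F(\sigma)$ be the set of positions at which some move raises the rank. It is empty at time $T$, equals $\{1,3\}$ at stage 0, and is a singleton otherwise. The list of moves shows that a raising move always leads to the next rank, and that a move preserving the rank preserves $A^+$. Moreover, for $t(\sigma)<T$ and either sign,

$$\frac1{|F(\sigma)|}\sum_{i\in F(\sigma)}\ \max_{\text{raising moves at }i}A^\pm=A^-(\sigma).\tag{3}$$

For moves of the wall, (3) is the recursion defining $A$. At stage 1 it is immediate. At stage 0, one of the two flips results in $g_1=0$ and the other in $g_1=1$, which gives the required average.

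Define $\Phi$ on ranks by $\Phi=1$ at time $T$ and
$$\Phi(\text{next rank})=\Big(1+\frac1{|F|K}\Big)\Phi(\text{rank}).$$
Put $\Psi^\pm=\Phi\cdot(1-\varepsilon+\varepsilon A^\pm)$. Since $(1-\varepsilon)\Phi(\text{next rank})\ge\Phi(\text{rank})$, a word of higher rank never has a smaller $\Psi^+$. Hence raising moves do not decrease $\Psi^+$, and the other moves do not increase it. For $t(\sigma)<T$, equation (3) gives

$$K\sum_{i\in F(\sigma)}\Big(\max_{\text{raising moves at }i}\Psi^\pm-\Psi^-(\sigma)\Big)=\Psi^-(\sigma).$$

Since $\Psi^-\le\Psi^+$, we conclude that $\Psi^+$ satisfies (1) with $\ge$. Since all terms of the sum in (1) are nonnegative, $\Psi^-$ satisfies (1) with $\le$. Both statements also hold at time $T$, where $\Psi^\pm=f$ and there is no raising move. By comparison, $\Psi^-\le V\le\Psi^+$ on $\Omega$.

The rule $\delta_n$ and the first step of the verifier ignore their bits, so $A^\pm(\sigma^0)=A_0$. Each of the remaining $2^\ell-1$ sweeps has $n+1$ ranks with $|F|=1$ and one rank with $|F|=2$. Thus

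$$V(\sigma^0)=\Big[\Big(1-\frac1{1+K}\Big)^{n+1}(1-\varepsilon)\Big]^{2^\ell-1}\big(1-\varepsilon(1-A_0)\big).$$

Let $B=(2^\ell-1)\big(\frac{n+1}{1+K}+\varepsilon\big)$. If numbers $s_i\in[0,1]$ have sum $s$, then $1-s\le\prod_i(1-s_i)\le1-s+s^2/2$. In addition,
$$\tfrac12(B+\varepsilon)^2\le\frac{4^\ell(n+2)^2}{2K^2}\le\frac1{18K}\le\frac\varepsilon6.$$
So $V(\sigma^0)\ge1-B-\varepsilon/3$ if $A_0\ge2/3$, and $V(\sigma^0)\le1-B-\varepsilon/2$ if $A_0\le1/3$. Take $v^*=1-B-5\varepsilon/12$, and note that $\varepsilon/12\ge1/(36K)$. ■

## IV. Simulation of a Word System by the MABSC

### A. Sites and Costs

Fix an irreducible project, a word system, a bonus $f$ and a valid word $\sigma^0$. We repeatedly delete letters having no compatible successor, which does not affect the valid words. The construction has two parameters, an integer $k\ge1$ and the discount factor $\alpha$. We write
$$\omega=\alpha^k,\qquad\beta=\omega^n,$$
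and assume $\omega>1/2$.

For each position $j$ and letter $a\in\Gamma_j$, we create a *lock*, which is a directed path of $k$ sites. The *permitted* moves follow these paths, or lead from the end of a lock to the beginning of a compatible lock at the next position. (Words are represented by paths in a layered graph in [11] as well.) The server starts at the end of the lock $\sigma_n^0$.

A state $x=(x_1,\dots,x_k)$ of a lock has *phase* $\varphi\in\mathbb Z_d$ if $x_i\in S_{\varphi+i}$ for all $i$. Each lock will start in a state that has a phase. A traversal adds one to the phase, so we consider only such states. Define

$$W=(I-\beta P)^{-1}r,\qquad \overline W(x)=\sum_{i=1}^k\alpha^{i-1}W(x_i),\qquad \mu=\min_x\overline W(x),\qquad H=\overline W-\mu.$$

A lock is *open* if $H(x)=0$, and *closed* otherwise. Closed states will exist in both of our applications. Let $h$ be the least positive value of $H$, and let $\eta=(1-\beta)h/2$. Because $\overline W$ is additive, its two smallest values in each phase are found by minimizing site by site and then changing one site. So $\mu$ and $h$ are computable in polynomial time.

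Moves inside a lock are free. A permitted move into the lock of $a\in\Gamma_j$ costs

$$(1-\beta)\big(\mu-\eta f_j(a)\big).$$

The toll $(1-\beta)\mu$ is a fair charge in the sense of Weber [13]. If it is paid at every round, then traversing a lock forever, starting from an open state, exactly breaks even.

Let $M\ge1$ bound $|r|$ and the absolute net reward of every permitted move. Every other move costs $3M/(1-\alpha)$. Since a permitted move is always available, all optimal values lie within $\pm M/(1-\alpha)$. A move that is not permitted yields at most $-2M/(1-\alpha)$ in total, so it is never optimal. We therefore consider permitted moves only.

Adding a constant to all costs shifts the value of every policy by the same known amount. At the end of each reduction, this puts all costs in an interval $[c,2c]$.

### B. A Decomposition of the Value

From now on, one *step* is one traversal of a lock, and is discounted by $\omega$. When the server is about to choose a lock at position $j$, let

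$$\Lambda=\sum_{\text{locks }\lambda}\omega^{(\mathrm{pos}(\lambda)-j)\bmod n}\,H(x^\lambda),$$

and let $\Lambda_0$ be the initial value of this quantity. Like the approximate cost-to-go of [1], $\Lambda$ is additive over the sites for each position of the server.

**Lemma 1:** We have $J^*=\Lambda_0+\eta U$, where $U$ is the optimal value of the problem in which choosing the lock $a$ at position $j$ pays

$$(1-\beta)f_j(a)-\frac2h\sum_{\lambda\ne a\text{ at position }j}H(x^\lambda).\tag{4}$$

*Proof:* Suppose that the chosen lock moves from $x$ to $x'$. Since $r=W-\beta PW$, the reward of the traversal net of the toll is
$$\sum_i\alpha^{i-1}r(x_i)-(1-\beta)\mu=H(x)-\beta\,\mathbb EH(x').$$
If $\Lambda'$ is the next value of $\Lambda$, then
$$\Lambda-\omega\,\mathbb E\Lambda'=H(x)-\beta\,\mathbb EH(x')+(1-\beta)\sum_{\lambda\ne a\text{ at position }j}H(x^\lambda).$$
So the net reward of the step is $\Lambda-\omega\,\mathbb E\Lambda'$ plus $\eta$ times (4). Under any policy, the first part telescopes to $\Lambda_0$. ■

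We work with the rewards (4) from here on. The total discounted bonus from any step onward is at most 1, whereas passing over a closed lock costs at least 2.

At each position, call the most recently chosen lock *held*. Initially the held locks are those of $\sigma^0$. The system is *orderly* if the held locks form a valid word $\sigma$ and all other locks are open.

**Lemma 2:** Suppose that the system is orderly and that the server is about to choose at position $j$. Then the optimal value lies in $[0,1]$, and the following hold.

1. If $\sigma_j$ is closed, the only optimal choice is $\sigma_j$.
2. If $\sigma_j$ is open, every choice giving a word of $\mathcal N_j(\sigma)$ is permitted, incurs no penalty in (4), and keeps the system orderly. If moreover $\sigma_{j+1}$ is closed, no other choice is optimal.

*Proof:* Repeating $\sigma$ forever incurs no penalty, so the value lies in $[0,1]$. Passing over a closed $\sigma_j$ yields at most $1-2<0$. If $\sigma_j$ is open, then all locks at position $j$ are open, which gives the first assertion of part 2. Any other permitted choice is incompatible with $\sigma_{j+1}$. If that lock is closed, the server must pass over it at the next step, and obtains at most $1-2\omega<0$. ■

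Thus the server keeps a letter until its lock opens. For fair coins, a lock opens when all its $k$ coins show 0. This is a rare event, and it plays the role of the Poisson clock in (1).

### C. Locks Made of a General Random Project

For a general chain, the openings are correlated and the server can partly predict them. The next result shows that this has little effect on the value. It rests on the classical principle that rare events of a Markov chain occur at nearly exponential times [14]. We prove the estimates that the controlled problem requires.

**Proposition 2:** Suppose that $r$ is not constant on some cyclic class. Given a word system, a valid word $\sigma^0$ and an integer $K_0\ge n^2$ in binary, one can compute in polynomial time $k$, $\alpha$, initial states of the locks, and a rational $K\in[K_0,2dK_0]$ such that, for every bonus,
$$|U-V(\sigma^0)|\le\frac1{72K}.$$
Moreover, $k=O(\log K_0)$ and $1/(1-\alpha)=K_0^{O(1)}$.

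*Proof:* Implied constants depend only on the project.

*1) Parameters.* Let $Z$ be the set of states that minimize $W$ within their own cyclic class. The entries of $W$ are rational functions of $\beta$, so $Z$ is the same for all $\beta$ in some fixed interval $(\beta_0,1)$. The set $Z$ meets every class. Also $Z\ne S$, since otherwise $r=W-\beta PW$ would be constant on each class.

Let $\pi_c$ be the stationary law of $P^d$ on $S_c$. For a large integer constant $\kappa_0$, set

$$\kappa=\kappa_0\lceil\log_2K_0\rceil,\qquad k=d\kappa,\qquad p=\Big(\prod_c\pi_c(Z)\Big)^{\kappa},\qquad\alpha=1-\frac p{dnkK_0}.$$

Then $p/(2dK_0)\le1-\beta\le p/(dK_0)$. In particular, $\beta>\beta_0$ and $\omega>1/2$ for large $\kappa_0$. The constants in the estimates below do not depend on $\kappa_0$.

Let $D$ be the set of phases in which $\mu$ is attained. A lock is open exactly when its phase is in $D$ and its state is in $Z^k$. We put
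$$K=\frac{p|D|}{d(1-\beta)}\in[K_0,2dK_0].$$

*2) Estimates for one lock.* We first claim that
$$\gamma=\sup_{t\ge1}\ \min_{x\in Z}P^t(x,Z)<1.$$
If the minimum were 1 for some $t$, then $Z$ would be closed under all powers of $P^{dt}$. This would give $\pi_c(Z)=1$ for every $c$, contradicting $Z\ne S$. As $t\to\infty$, the minimum tends to $\min_c\pi_c(Z)<1$. The claim follows.

Let $X_t$ be the state of a lock after $t$ traversals. Let $\Pi_\varphi=\bigotimes_i\pi_{\varphi+i}$, so that $\Pi_\varphi(Z^k)=p$ and a traversal maps $\Pi_\varphi$ to $\Pi_{\varphi+1}$. There is a constant $\rho\in(0,1)$ such that, with $\zeta=\rho^\kappa$, the following hold for all $t\ge1$:

- (a) $p\le\zeta^2$;
- (b) if $X_0\sim\Pi_\varphi$, then $\mathbb P(X_0\in Z^k,\ X_t\in Z^k)\le p\zeta^2$;
- (c) if every state of $Z$ occurs at least $\kappa/(2|S|)$ times in $x$, then $\mathbb P_x(X_t\in Z^k)\le\zeta^2$.

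Statement (a) holds because $Z\neq S$. For (b), take a state of $Z$ that minimizes $P^t(\cdot,Z)$. Exactly $\kappa$ sites start in its class. Given $X_0\in Z^k$, each of them is independently in $Z$ at time $t$ with probability at most $1-\pi_{\min}(1-\gamma)$, where $\pi_{\min}$ is the least positive mass of the $\pi_c$. For (c), the probability is at most $\gamma^{\kappa/(2|S|)}$.

Put $m=\kappa^2$. For large $\kappa$ we have $m\zeta\le1$. By geometric convergence of $P^d$ on each class, we also have:

- (d) for $t>m$ and any initial state of phase $\varphi$, the law of $X_t$ lies between $(1-\zeta)\Pi_{\varphi+t}$ and $(1+\zeta)\Pi_{\varphi+t}$.

Let $q(x)=\sum_{t=1}^m\mathbb P_x(X_t\in Z^k)$, and call $x$ *calm* if $q(x)\le\zeta$. Markov's inequality, with (a) and (b), gives

$$\Pi_\varphi(\text{not calm})\le m\zeta,\qquad \Pi_\varphi(\text{open and not calm})\le mp\zeta.\tag{5}$$

Next, let $G(x)=\sum_{t\ge1}\beta^t\,\mathbb P_x(X_t\text{ is open})$. The sum of $\beta^t$ over the integers $t\ge0$ in one residue class modulo $d$ is within 1 of $1/(d(1-\beta))$. By (d), the terms of $G$ with $t>m$ therefore sum to $(1+O(\zeta))(K+O(mp))$. Since $mp\le\zeta$, we obtain

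$$|G(x)-K|\le q(x)+O(K\zeta).\tag{6}$$

*3) Initial states.* Choose a phase in $D$, and fill the sites of each class with the states of $Z$ in that class, as evenly as possible. This gives an open state, which we assign to all locks outside $\sigma^0$. Replacing one suitable entry by a state of the same class outside $Z$ gives a closed state, which we assign to the locks of $\sigma^0$. Both states are calm by (c).

A *checkpoint* is an orderly state in which the server has just chosen $\sigma_j$ and is about to traverse it, all locks are calm, and all held locks other than $\sigma_j$ are closed. Its value is the optimal value from that moment, including the bonus of the current step. Let $\Delta$ be the maximum, over all checkpoints, of the distance between this value and $V(\sigma)$. By Lemma 2, the optimal first choice leads to a checkpoint with word $\sigma^0$. It suffices to bound $\Delta$.

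*4) The first release.* Fix a checkpoint, call its step 0, and consider the run in which the server repeats $\sigma$ forever. Lock $\sigma_i$ is entered at the steps $s_i+nt$, $t\ge0$, where $s_i=(i-j)\bmod n$.

A *release* of position $i$ is a step $s\ge1$ at which the server arrives at $\sigma_i$ and finds it open. Let $\tau$ be the first release, which is almost surely finite, and let $I$ be its position. Call it *clean* if at that moment all held locks are calm and only $\sigma_I$ is open among them. Define
$$z_i=\mathbb E[\omega^\tau;I=i],\qquad z=\sum_iz_i,\qquad\nu=\mathbb E[\omega^\tau;\text{not clean}].$$

At a checkpoint, no release can have $t=0$. By calmness, the probability of a release with $1\le t\le m$ is at most $n\zeta$. At a step $s_i+nt$ with $t>m$, the held locks are independent and each has been traversed more than $m$ times. By (d) and (5), the probability that $\sigma_i$ is open at that step while the condition for cleanness fails is at most
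$$2mp\zeta+2p\cdot2n(p+m\zeta)=O(nmp\zeta).$$
We multiply by $\beta^t$, sum over $i$ and $t$, and use $p/(1-\beta)\le dK$. This gives

$$\nu=O(n^2mK\zeta).\tag{7}$$

Let $Q_i(s)$ be the conditional expectation, given the state at step $s$, of the sum of $\omega^{s'-s}$ over the releases $s'>s$ of position $i$. Suppose that $\sigma_i$ is then in state $x$ and lies $l\in\{0,\dots,n-1\}$ positions ahead of the server. Then
$$Q_i(s)=\omega^l\big(G(x)+\mathbf 1\{l>0,\ x\text{ open}\}\big).$$
We have $(1-\omega^l)K\le p$. So (6) gives $Q_i=K+O(K\zeta)$ at step 0 and at a clean release, and $Q_i=K+O(m+K\zeta)$ in every state. The strong Markov property gives
$$Q_i(0)=z_i+\mathbb E[\omega^\tau Q_i(\tau)].$$
Writing $\xi=n^2m^2K\zeta$ and using (7), we deduce the first estimate below. The second follows by summing over $i$:

$$z_i=K(1-z)+O(\xi),\qquad(1-z)(1+nK)=1+O(n\xi).\tag{8}$$

*5) Comparison of the values.* By Lemma 2, an optimal server repeats $\sigma$ until $\tau$ and pays no penalty. Summing a geometric series at each position shows that the bonus collected before $\tau$ is within $1-\beta$ of $f(\sigma)(1-\omega^\tau)$.

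At a clean release, the optimal choice gives a word of $\mathcal N_I(\sigma)$, and every such choice leads to a checkpoint. The value at $\tau$ is then within $\Delta$ of $\max_{\mathcal N_I(\sigma)}V$. At any other release, both quantities lie in $[0,1]$. Hence the value of our checkpoint is within $z\Delta+\nu+(1-\beta)$ of

$$(1-z)f(\sigma)+\sum_iz_i\max_{\mathcal N_i(\sigma)}V=(1-z)(1+nK)V(\sigma)+O(n\xi)=V(\sigma)+O(n\xi).$$

Here we used (1) and (8). For large $\kappa_0$, (8) also gives $1-z\ge1/(2(1+nK))$. At a checkpoint attaining $\Delta$, we conclude that $\Delta=O(n^2K\xi)$, and so
$$K\Delta=O(n^4\kappa^4K^3\rho^\kappa)=O\big(\kappa^4(2^{5/\kappa_0}\rho)^\kappa\big).$$
For a sufficiently large constant $\kappa_0$, this is at most $1/72$ for every $K_0$. ■

## V. Proofs of the Theorems

### A. Projects with Random Rewards

*Proof of Theorem 1, case 3:* The joint Markov decision process has $N|S|^N$ states. Its linear program [1, Section II] can be solved exactly in exponential time, which gives membership in EXPTIME.

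For hardness, take $\mathcal L\in$ EXPTIME and an input $w$. Proposition 1 supplies a word system, $\sigma^0$ and $K_0$. Proposition 2 supplies $k$, $\alpha$, the initial states and $K$. Proposition 1 then supplies $f$ and $v^*$. Build the instance of Section IV-A with threshold $L=\Lambda_0+\eta v^*$. All its data have polynomial bit length and are computed in polynomial time. Lemma 1 gives

$$J^*\ge L+\frac\eta{72K}\ \text{ if }w\in\mathcal L,\qquad J^*\le L-\frac\eta{72K}\ \text{ if }w\notin\mathcal L.\tag{9}$$

For the statement on first moves, add two sites before fixing the cost of the moves that are not permitted. The first is a refuge, where only staying is permitted. The second is a new starting site. It has the permitted moves of the old starting site, together with a move to the refuge, priced so that going there is worth exactly $L$. By (9), an optimal first move goes to the refuge if and only if $w\notin\mathcal L$. A polynomial-time algorithm for this move would give P = EXPTIME, contradicting the time hierarchy theorem. ■

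The upper bound does not use the fact that the projects are identical, or that idle projects are frozen. The unrestricted MABSC and the restless bandit problem with switching costs of [1] are therefore EXPTIME-complete as well.

*Proof of Theorem 2:* Apply the same reduction to $\mathcal L\in$ PSPACE. Now $K_0$, $K$, $1/(1-\alpha)$ and all costs are polynomially bounded. Since $d=1$, the number $h$ is at least $\omega$ times the least positive difference between two entries of $W$. These differences are fixed rational functions of $\beta$, so $h\ge(1-\beta)^{O(1)}$ for $\beta$ near 1. The margin in (9) is thus at least the inverse of a polynomial.

Add polynomially many sites which no permitted move enters from elsewhere, and at which staying is permitted. This leaves $J^*$ unchanged. It lets us make $N$ larger than the shifted costs, than $1/(1-\alpha)$, and than the inverse of the margin. Hardness follows.

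For the upper bound, truncating the horizon after $O(N\log(2N))$ periods changes the value by less than $1/N$. Depth-first evaluation of the finite-horizon Bellman recursion takes polynomial space. ■

### B. Projects with Deterministic Rewards

*Proof of Theorem 1, cases 1 and 2:* If $r$ is constant, only the position of the server matters. The resulting process has $N$ states and is solved in polynomial time by linear programming.

In case 2, the successive rewards of a site form a deterministic periodic sequence. We may replace the project by a deterministic cycle whose length $d\ge2$ is the least period of this sequence. The joint process is then deterministic and of exponential size, and each entry of its description is computable in polynomial space. Discounted deterministic Markov decision processes can be solved in NC [15], hence in space polylogarithmic in their size. This gives membership in PSPACE.

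For hardness we use [11, Theorem 3]. It provides a fixed directed graph, with vertex set $\Gamma$, for which the following problem is PSPACE-complete. Given two walks of equal length, can one be transformed into the other by changing one vertex at a time, so that every intermediate sequence is a walk?

Let the two walks have $n-1$ vertices. Add an $n$th position with a single letter, compatible with everything. This gives a word system with an initial word $\sigma^0$ and a target word $\sigma^1$. Let $f_j(a)=\mathbf 1\{a=\sigma^1_j\}/n$.

Take $k=1$ and $t_0=d|\Gamma|^n$. The $d$ entries of $W$ are distinct rational functions of $\beta$, so $W$ has a unique minimizer $x^*$ for all $\beta$ in a fixed interval $(\beta_0,1)$. Choose $\alpha$ of polynomial bit length with $\beta>\beta_0$ and
$$1-\alpha\le\frac1{2n^2(t_0+1)}.$$
Start the held locks at even positions in the successor of $x^*$, and all other locks in $x^*$.

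Divide the steps into rounds of length $n$, numbered from 0. As long as the system stays orderly, a change of letter replaces an open lock by an open lock. So the held lock at an odd position is found open exactly in the rounds congruent to $0$ modulo $d$. At an even position, it is found open exactly in the rounds congruent to $-1$.

Consequently, whenever the server finds $\sigma_j$ open with $j\le n-2$, the lock $\sigma_{j+1}$ is closed. At positions $n-1$ and $n$, every permitted choice gives a valid word. By Lemma 2 and induction, an optimal server keeps the system orderly and changes the held word only by moves of the word system.

If $\sigma^1$ is not reachable, the word traversed in each round differs from it in some letter, and $U\le1-1/n$. If $\sigma^1$ is reachable, fewer than $|\Gamma|^n$ moves suffice. The server can make one of them in each block of $d$ rounds without penalty, and then repeat $\sigma^1$ forever. Hence $U\ge\beta^{t_0+1}\ge1-1/(2n)$. By Lemma 1, the threshold $L=\Lambda_0+\eta(1-1/(2n))$ separates the two cases. ■

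## VI. Conclusions

We have classified the MABSC with identical projects for every finite irreducible chain with rational data. The NP-hardness theorem of [1] becomes EXPTIME-completeness, already for fair coins. It follows that no index rule or lookahead rule computable in polynomial time is always optimal, and that no relaxation computable in polynomial time is always exact, even for these projects.

Our reductions use asymmetric costs, a cost for staying in place, and a discount factor that depends on the instance. The reduction of [1] also charges for staying, but it has symmetric costs and works for each fixed discount factor. We do not determine the classification under either of these two restrictions.
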